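# Measuring the Layer Cake: Optimal Constants for Quantum Rényi Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layer cake Rényi divergence is assembled from Neyman–Pearson tests that in general cannot be performed together. We ask how much of it a single measurement can retain, for finite-dimensional states with $\rho\ll\sigma$. For every $\alpha>1$, measuring one explicit observable retains the quasi Rényi divergence up to a factor $C_\alpha<2$. We give $C_\alpha$ in closed form and prove that no smaller dimension-independent factor is possible, even when all measurements are allowed. The constant increases from $1$ to $4\pi^2/e^3$ and equals $\pi/2$ at $\alpha=2$. For the relative entropy, the largest loss among pairs with $D(\rho\|\sigma)\le r$ is $\log r-\log(4\pi^2/e^3)+o(1)$ as $r\to\infty$. For $0<\alpha<1$ the loss is unbounded already for qubits. The main tool is a sharp operator version of the bathtub principle.

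## 1. Introduction

A quantum divergence summarizes in one number how well two states can be told apart. The most conservative way to obtain such a number is to measure. If a POVM turns the states $\rho,\sigma$ into distributions $p,q$, one evaluates

$$
D_\alpha(p\|q)=\frac{1}{\alpha-1}\log Q_\alpha(p\|q),\qquad Q_\alpha(p\|q)=\sum_i p_i^\alpha q_i^{1-\alpha}.
$$

The supremum of $D_\alpha(p\|q)$ over all POVMs is the *measured Rényi divergence* $\check D_\alpha(\rho\|\sigma)$. We write $\check Q_\alpha=e^{(\alpha-1)\check D_\alpha}$, and $\check D$ for the measured relative entropy.

A different family was introduced by Hirche and Tomamichel [2], building on Frenkel's integral formula [3]. Liu, Hirche and Cheng [1] showed that it has a *layer cake* form,

$$
D_\alpha(\rho\|\sigma)=\frac{\log Q_\alpha(\rho\|\sigma)}{\alpha-1},\qquad
Q_\alpha(\rho\|\sigma)=\alpha\int_0^\infty\gamma^{\alpha-1}\operatorname{Tr}[\sigma\Pi_\gamma]\,d\gamma,
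$$

where $\Pi_\gamma=\{\rho>\gamma\sigma\}$ projects onto the positive part of $\rho-\gamma\sigma$. They also showed that this is the classical Rényi divergence between the *Riemann–Stieltjes distributions*

$$
P(\gamma)=\operatorname{Tr}[\rho(1-\Pi_\gamma)],\qquad Q(\gamma)=\operatorname{Tr}[\sigma(1-\Pi_\gamma)].
$$

See [6, 7] for later developments.

These distributions look like the statistics of a measurement of the likelihood ratio. However, the projections $\Pi_\gamma$ need not commute, and the operator-valued measure $-d\Pi_\gamma$ need not be positive. This raises the question:

*How much of a layer cake divergence can be obtained from a single measurement?*

Data processing gives $\check D_\alpha\le D_\alpha$ [2], and equality cases are studied in [6]. In the other direction, for $\alpha>1$ one can bound $D_\alpha$ by the sandwiched divergence $\widetilde D_\alpha$ [1, 4] and then use pinching [9]. This gives

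$$
D_\alpha\le\check D_\alpha+2\log|\operatorname{spec}\sigma|,
$$

in analogy with the Hiai–Petz bound at $\alpha=1$ [8]. The error grows with the dimension, and this is unavoidable on any route through $\widetilde D_\alpha$ (Remark 1). Dimension-free bounds on hypothesis testing and smoothed divergences in terms of measured Rényi divergences are available [11, 12], but they concern one test at a time.

In this work, we determine the optimal dimension-free comparison. All states are finite-dimensional and satisfy $\rho\ll\sigma$. The measurement that we use is that of the *layer cake observable*

$$
R_\alpha:=\alpha\int_0^\infty\gamma^{\alpha-1}\Pi_\gamma\,d\gamma .
$$

Our main result (Theorems 4.1 and 4.2) is that, for every $\alpha>1$,

$$
\boxed{\;\check Q_\alpha(\rho\|\sigma)\le Q_\alpha(\rho\|\sigma)\le C_\alpha\,\check Q_\alpha(\rho\|\sigma),\qquad
C_\alpha=\Big(1-\frac1\alpha\Big)^{\alpha}\frac{\pi\alpha}{\sin(\pi/\alpha)}\,e^{-\frac{2\alpha}{\pi}\Lambda(\pi/\alpha)},\;}
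\tag{1.1}
$$

where $\Lambda(x)=-\int_0^x\log(2\sin\phi)\,d\phi$ is the Lobachevsky function. Measuring $R_\alpha$ is enough for the second inequality, and $C_\alpha$ is the best dimension-independent constant.

Since $C_\alpha<2$, the layer cake divergence exceeds what one measurement delivers by less than $1/(\alpha-1)$ bits. Read in the other direction, (1.1) gives an explicit measurement that nearly solves the optimization defining $\check D_\alpha$.

For the Umegaki relative entropy $D$ the loss is unbounded, and we find its growth including the constant term (Theorem 5.1):

$$
\boxed{\;\sup_{D(\rho\|\sigma)\le r}\big[D(\rho\|\sigma)-\check D(\rho\|\sigma)\big]=\log r-\log\frac{4\pi^2}{e^3}+o(1),\qquad r\to\infty.\;}
\tag{1.2}
$$

The supremum runs over all finite dimensions.

The upper bound in (1.1) comes from an operator inequality for arbitrary families of tests (Theorem 3.1). Its proof splits a vector into high and low spectral parts. This idea comes from Rumin's approach to Lieb–Thirring inequalities [13] and its refinements [14, 15].

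Optimizing the splitting leads to a three-lines problem that was solved by Carvalho Corso and Ried [16]; see also [17]. We claim no novelty for that step, but include a short proof in the form we need. Accordingly, the values $C_{3/2}$, $C_4$ and $\lim_{\alpha\to\infty}C_\alpha$ below already occur in [16, Corollary 1.7]. There they are the best Lieb–Thirring bounds that a particular method can give. Here we construct states for which they are asymptotically attained.

Section 2 collects known identities and the required complex analysis. Section 3 proves the operator inequality. Section 4 treats the Rényi divergences and Section 5 the relative entropy. We conclude in Section 6 and leave two calculations to the appendices.

**Summary**

| Order | Worst case over all finite dimensions | Reference |
|---|---|---|
| $\alpha>1$ | $\sup Q_\alpha/\check Q_\alpha=C_\alpha$, with $C_{3/2}\approx1.44655$, $C_2=\pi/2$, $C_4\approx1.75177$ and $C_\alpha\uparrow4\pi^2/e^3\approx1.96551$ | Thms. 4.1, 4.2 |
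| $\alpha=1$ | $\sup_{D\le r}(D-\check D)=\log r-\log(4\pi^2/e^3)+o(1)$ | Thm. 5.1 |
| $0<\alpha<1$ | $\sup(D_\alpha-\check D_\alpha)=\infty$ | Prop. 4.4 |

## 2. Preliminaries and basic properties

Logarithms are natural, and POVMs have finitely many nonzero elements. We restrict to the support of $\sigma$, so that $\sigma>0$. The map $\gamma\mapsto\Pi_\gamma$ is piecewise analytic and vanishes for large $\gamma$.

We use the following results of [1, Lemmas 2.2 and 3.2, Theorem 4.3, Proposition 6.2]. For states $\rho,\sigma$ and $\alpha>1$,

$$
Q_\alpha(\rho\|\sigma)=\operatorname{Tr}[\sigma R_\alpha]=\operatorname{Tr}[\rho R_{\alpha-1}],\qquad \operatorname{Tr}[\sigma R_1]=1,
\tag{2.1}
$$

$$
Q_\alpha(\rho\|\sigma)=(\alpha-1)\int_0^\infty\operatorname{Tr}\Big[\big((\sigma+t)^{-1/2}\rho\,(\sigma+t)^{-1/2}\big)^\alpha\Big]dt,
\tag{2.2}
$$

and $D(\rho\|\sigma)=\int_0^\infty\log\gamma\,dP(\gamma)$. Replacing $\log\gamma$ by its positive part in the last formula gives

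$$
D(\rho\|\sigma)\le\int_1^\infty\operatorname{Tr}[\rho\Pi_\gamma]\,\frac{d\gamma}{\gamma}.
\tag{2.3}
$$

The quantities $Q_\alpha$, $\check Q_\alpha$ and the right side of (2.2) are homogeneous of degree $\alpha$ in $\rho$ and of degree $1-\alpha$ in $\sigma$. We may therefore use unnormalized operators when comparing them.

For $0<\theta<1$, put

$$
\kappa_\theta=\frac{\pi}{\sin\pi\theta}=\int_0^\infty\frac{z^{\theta-1}}{1+z}\,dz,\qquad
K_\theta=\theta\Big(\frac{\kappa_\theta}{1-\theta}\Big)^{1-\theta}e^{2\Lambda(\pi\theta)/\pi}.
$$

Since $\Lambda(\pi-x)=-\Lambda(x)$, we have $C_\alpha=K_\theta^\alpha$ for $\theta=1-1/\alpha$. The next lemma is proved in Appendix B.

**Lemma 2.1.** *The constant $C_\alpha$ increases strictly from $1$ to $4\pi^2/e^3$ as $\alpha$ runs over $(1,\infty)$, and $C_2=\pi/2$. Moreover,*

$$
\frac1\theta\log K_\theta=\log\frac1\theta-\log\frac{4\pi^2}{e^3}+O(\theta),\qquad\theta\to0.
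\tag{2.4}
$$

Fix $\theta\in(0,1)$ and let $S=\{0\le\operatorname{Re}w\le1\}$. We call a function $F$ *admissible* if:

- it is meromorphic in a neighbourhood of $S$;
- its only pole in $S$ is a simple pole at $\theta$ with residue $1$;
- it decays exponentially as $|\operatorname{Im}w|\to\infty$, uniformly in $S$.

To such a function we attach three numbers,

$$
a(F)^2=\frac1\pi\int_{\mathbb R}|F(it)|^2dt,\qquad
b(F)=\frac1{2\pi}\int_{\mathbb R}|F(1+it)|\,dt,\qquad
c(F)=2\sup_t|F(1+it)|,
$$

and two functions of $x>0$,

$$
M(x)=-\frac1{2\pi}\int_{\mathbb R}F(it)\,x^{-it/2}dt,\qquad
N(x)=\frac1{2\pi}\int_{\mathbb R}F(1+it)\,x^{-it/2}dt .
$$

**Lemma 2.2 (Splitting).** *For admissible $F$ we have $|N|\le b(F)$ and*

$$
1=x^{\theta/2}M(x)+x^{(\theta-1)/2}N(x),\qquad\int_0^\infty|M(x)|^2\frac{dx}{x}=a(F)^2.
\tag{2.5}
$$

*Proof.* The first identity is the residue theorem for $F(w)x^{(\theta-w)/2}$ on $S$. The second is Plancherel's theorem in the variable $\log x$. The bound on $N$ is immediate. ∎

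We need two choices of $F$. The first yields our measurement bounds, and the second shows that they are optimal. Both are constructed in Appendix A.

**Lemma 2.3 (Three lines; cf. [16, 17]).** *Let $0<\theta<1$.*

1. *For every $a>0$ there is an admissible $F$ with $a(F)=a$ and*
$$
a^{2(1-\theta)}\,b(F)^{2\theta}=\theta^{2\theta-1}(1-\theta)^{2(1-\theta)}K_\theta .
$$
2. *For every $\varepsilon>0$ there is an admissible $F$ with*
$$
a(F)^{2(1-\theta)}\,c(F)^{2\theta}\le(1+\varepsilon)\,\theta\kappa_\theta^2/K_\theta .
$$

## 3. An operator bathtub inequality

For numbers $0\le T_s\le1$, the bathtub principle [18, Theorem 1.14] gives $\theta\int_0^\infty s^{\theta-1}T_s\,ds\le(\int_0^\infty T_s\,ds)^\theta$. For operators, the same inequality holds at the price of a constant.

**Theorem 3.1.** *Let $0<\theta<1$. Let $(T_s)_{s>0}$ be a measurable family of matrices with $0\le T_s\le1$ that vanishes for large $s$. Then*

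$$
\theta\int_0^\infty s^{\theta-1}T_s\,ds\;\le\;K_\theta\Big(\int_0^\infty T_s\,ds\Big)^{\theta}.
\tag{3.1}
$$

*No smaller constant is valid in all dimensions.*

*Proof.* Let $\omega=\eta+\int_0^\infty T_s\,ds$ with $\eta>0$. Choose $F$ from Lemma 2.3(1) with $a=(1-\theta)\sqrt{K_\theta/\theta}$. Then $b:=b(F)=\theta\sqrt{K_\theta/\theta}$, so that $\theta(a+b)^2=K_\theta$.

For any vector $u$, substituting $x=\omega/s$ in (2.5) gives

$$
s^{(\theta-1)/2}\,T_s^{1/2}u
=s^{-1/2}\,T_s^{1/2}M(\omega/s)\,\omega^{\theta/2}u+T_s^{1/2}N(\omega/s)\,\omega^{(\theta-1)/2}u .
$$

We estimate both terms in $L^2(ds)$. By $T_s\le1$, the spectral theorem and (2.5), the first has norm at most $a\|\omega^{\theta/2}u\|$. By Lemma 3.2 below, the second has norm at most $b\|\omega^{\theta/2}u\|$. Hence

$$
\theta\int_0^\infty s^{\theta-1}\langle u,T_su\rangle\,ds\le\theta(a+b)^2\langle u,\omega^\theta u\rangle=K_\theta\langle u,\omega^\theta u\rangle .
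$$

Letting $\eta\to0$ proves (3.1). A smaller constant would improve Theorem 4.1, which Theorem 4.2 excludes. ∎

It remains to bound the term containing $N$. The point is that $N(\omega/s)$ is an average of unitaries that commute with $\omega$ and depend on $s$ only through a phase.

**Lemma 3.2.** *Let $F$ be admissible and $(T_s)$ as above. Let $\omega>0$ satisfy $\omega\ge\int_0^\infty T_s\,ds$. For every $\lambda>0$ and every vector or matrix $V$,*

$$
\int_0^\infty\big\|T_s^{1/2}N(\lambda\omega/s)V\big\|_2^2\,ds\le b(F)^2\operatorname{Tr}[V^\dagger\omega V].
$$

*Proof.* We have

$$
N(\lambda\omega/s)=\frac1{2\pi}\int_{\mathbb R}F(1+it)\,(s/\lambda)^{it/2}\,\omega^{-it/2}\,dt .
$$

For each real $t$,

$$
\int_0^\infty\|T_s^{1/2}\omega^{-it/2}V\|_2^2\,ds\le\operatorname{Tr}[V^\dagger\omega^{it/2}\,\omega\,\omega^{-it/2}V]=\operatorname{Tr}[V^\dagger\omega V].
$$

The claim follows from Minkowski's integral inequality. ∎

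## 4. Measuring the layer cake Rényi divergence

### 4.1. The Rényi divergence for $\alpha>1$

By the operator change of variables of Cheng and Liu [5], [1, Theorem 2.7], the layer cake observable can be written without projections:

$$
R_\alpha=\alpha\int_0^\infty(\sigma+t)^{-1/2}\big((\sigma+t)^{-1/2}\rho\,(\sigma+t)^{-1/2}\big)^{\alpha}(\sigma+t)^{-1/2}\,dt .
$$

For commuting states it equals $(\rho/\sigma)^\alpha$, and measuring it loses nothing. In general the loss is bounded as follows.

**Theorem 4.1.** *Let $\rho\ll\sigma$ be finite-dimensional states and $\alpha>1$. Let $p,q$ be the distributions obtained by measuring $\rho,\sigma$ in an eigenbasis of $R_\alpha$. Then*

$$
Q_\alpha(p\|q)\le\check Q_\alpha(\rho\|\sigma)\le Q_\alpha(\rho\|\sigma)\le C_\alpha\,Q_\alpha(p\|q).
$$

*In particular, $0\le D_\alpha-\check D_\alpha\le\frac{\log C_\alpha}{\alpha-1}<\frac{\log2}{\alpha-1}$.*

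*Proof.* The first inequality holds by definition, and the second is data processing [2].

For the third, put $\theta=1-1/\alpha$ and apply (3.1) to $T_s=\Pi_{s^{1/\alpha}}$. After substituting $s=\gamma^\alpha$, it reads

$$
R_{\alpha-1}\le K_\theta\,R_\alpha^{\theta}.
$$

Let $r_i\ge0$ be the eigenvalues of $R_\alpha$. As in the variational formula of [10], we apply Hölder's inequality. Together with (2.1), this gives

$$
\begin{aligned}
Q_\alpha(\rho\|\sigma)=\operatorname{Tr}[\rho R_{\alpha-1}]
&\le K_\theta\sum_i\big(p_iq_i^{-\theta}\big)(q_ir_i)^\theta\\
&\le K_\theta\,Q_\alpha(p\|q)^{1/\alpha}\Big(\sum_iq_ir_i\Big)^{\theta}
=K_\theta\,Q_\alpha(p\|q)^{1/\alpha}\,Q_\alpha(\rho\|\sigma)^{\theta}.
\end{aligned}
$$

Divide by $Q_\alpha(\rho\|\sigma)^\theta$ and raise to the power $\alpha$. ∎

### 4.2. Optimality of the constant

Our examples consist of a thermal state of a truncated oscillator and a pure state with geometric amplitudes. It is convenient to realize them in a function space.

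Fix $\theta\in(0,1)$, $\delta>0$ and $d\in\mathbb N$, and put $L=d\delta$. In $L^2[0,L]$ let

$$
\psi(x)=e^{-\theta x/2},\qquad \sigma=\text{multiplication by }e^{-\delta\lfloor x/\delta\rfloor}.
\tag{4.1}
$$

The functions $\psi\,\mathbf 1_{[k\delta,(k+1)\delta)}$ with $0\le k<d$ span a $d$-dimensional space $\mathcal H$. This space contains $\psi$ and is invariant under $\sigma$, and we restrict $\sigma$ to it. In the corresponding orthonormal basis,

$$
|\psi\rangle\propto\sum_{k<d}e^{-\theta k\delta/2}|k\rangle,\qquad\sigma=\sum_{k<d}e^{-k\delta}|k\rangle\langle k| .
$$

The multiplier in (4.1) lies between $e^{-x}$ and $e^\delta e^{-x}$.

**Theorem 4.2.** *Let $\alpha>1$ and $\theta=1-1/\alpha$. For $\rho=|\psi\rangle\langle\psi|$ and $\sigma$ as in (4.1),*

$$
\liminf_{d\to\infty}\frac{Q_\alpha(\rho\|\sigma)}{\check Q_\alpha(\rho\|\sigma)}\ge e^{-\alpha\delta}C_\alpha .
$$

*Consequently, the supremum of $Q_\alpha/\check Q_\alpha$ over all finite-dimensional states $\rho\ll\sigma$ equals $C_\alpha$.*

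*Proof.* We first bound $Q_\alpha$ from below. For $t>0$, the substitution $z=e^{-x}/t$ gives

$$
\langle\psi,(\sigma+t)^{-1}\psi\rangle\ge e^{-\delta}\int_0^L\frac{e^{-\theta x}}{e^{-x}+t}\,dx
=e^{-\delta}\,t^{\theta-1}\int_{e^{-L}/t}^{1/t}\frac{z^{\theta-1}}{1+z}\,dz .
$$

Fix $A>0$. If $e^{A-L}\le t\le e^{-A}$, the last integration range contains $[e^{-A},e^A]$. Since $\rho$ has rank one and $(\theta-1)\alpha=-1$, formula (2.2) yields

$$
Q_\alpha(\rho\|\sigma)\ge(\alpha-1)\,e^{-\alpha\delta}\,(L-2A)\Big(\int_{e^{-A}}^{e^A}\frac{z^{\theta-1}}{1+z}\,dz\Big)^\alpha .
$$

Letting $d\to\infty$ and then $A\to\infty$, we obtain

$$
\liminf_{d\to\infty}\frac{Q_\alpha(\rho\|\sigma)}{L}\ge(\alpha-1)\,e^{-\alpha\delta}\kappa_\theta^\alpha .
\tag{4.2}
$$

We next bound $\check Q_\alpha$ from above. Take any POVM and any admissible $F$, and use Lemma 4.3 below. Setting $\tau=s$ in (4.4) and integrating against $s^{\theta-1}ds$ gives

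$$
\kappa_\theta\sum_ip_i\lambda_i^\theta\le a^2L+c^2\sum_i\lambda_iq_i .
$$

Choose $\lambda_i=(\mu p_i/q_i)^\alpha$ with $\mu=\theta\kappa_\theta/c^2$. The inequality becomes $(1-\theta)\kappa_\theta\,\mu^{\alpha-1}Q_\alpha(p\|q)\le a^2L$, that is,

$$
Q_\alpha(p\|q)\le\frac{\big(a^{2(1-\theta)}c^{2\theta}\big)^\alpha}{(1-\theta)\,\theta^{\alpha-1}\kappa_\theta^\alpha}\,L .
$$

Insert Lemma 2.3(2), let $\varepsilon\to0$, and use $\theta/(1-\theta)=\alpha-1$. The result is

$$
\check Q_\alpha(\rho\|\sigma)\le\frac{(\alpha-1)\,\kappa_\theta^\alpha}{C_\alpha}\,L .
\tag{4.3}
$$

Comparing (4.2) and (4.3) proves the first claim. For the second, normalize $\rho$ and $\sigma$, let $\delta\to0$, and use Theorem 4.1. ∎

We still owe the lemma that controls all measurements on the pair (4.1) at once.

**Lemma 4.3.** *Let $\psi,\sigma$ be as in (4.1). Let $F$ be admissible for the same $\theta$, with $a=a(F)$ and $c=c(F)$. Given a POVM $\{E_i\}$ on $\mathcal H$ and numbers $\lambda_i\ge0$, put $p_i=\langle\psi,E_i\psi\rangle$ and $q_i=\operatorname{Tr}[\sigma E_i]$. There are continuous functions $w,y\ge0$ on $(0,\infty)$ such that*

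$$
\sum_i\frac{p_i\lambda_i}{\lambda_i+\tau}\le w(s)+\frac{y(s)}{\tau}\qquad\text{for all }s,\tau>0,
\tag{4.4}
$$

*and*

$$
w(s)\le a^2s^{-\theta},\qquad\int_0^\infty w(s)\,s^{\theta-1}ds\le a^2L,\qquad\int_0^\infty y(s)\,s^{\theta-2}ds\le c^2\sum_i\lambda_iq_i .
\tag{4.5}
$$

*Proof.* Evaluate the first identity in (2.5) at $e^x/s$ and multiply by $\psi(x)$:

$$
\psi(x)=s^{-\theta/2}M(e^x/s)+s^{(1-\theta)/2}e^{-x/2}N(e^x/s),\qquad0\le x\le L .
$$

Let $W_s$ and $Y_s$ be the orthogonal projections of these two terms onto $\mathcal H$, so that $\psi=W_s+Y_s$. Define

$$
w(s)=\|W_s\|^2,\qquad y(s)=\sum_i\lambda_i\langle Y_s,E_iY_s\rangle .
$$

We have $\sqrt{p_i}\le\|E_i^{1/2}W_s\|+\|E_i^{1/2}Y_s\|$. The Cauchy–Schwarz inequality then gives

$$
\frac{p_i\lambda_i}{\lambda_i+\tau}\le\langle W_s,E_iW_s\rangle+\frac{\lambda_i}{\tau}\langle Y_s,E_iY_s\rangle .
$$

Summing over $i$ proves (4.4).

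Next, $w(s)\le s^{-\theta}\int_0^L|M(e^x/s)|^2dx$. The first two bounds in (4.5) follow from this, (2.5) and Fubini's theorem.

For the third bound, let $v\in\mathcal H$. Put $g(x)=e^{-x/2}\overline{v(x)}$ and $\hat g(\xi)=\int_0^Lg(x)e^{-i\xi x}dx$. Then

$$
s^{(\theta-1)/2}\langle v,Y_s\rangle=\int_0^Lg(x)N(e^x/s)\,dx=\frac1{2\pi}\int_{\mathbb R}2F(1+2i\xi)\,\hat g(\xi)\,s^{i\xi}\,d\xi .
$$

Plancherel's theorem in the variable $\log s$ gives

$$
\int_0^\infty|\langle v,Y_s\rangle|^2s^{\theta-2}ds\le c^2\|g\|^2\le c^2\langle v,\sigma v\rangle .
$$

Thus $\int_0^\infty|Y_s\rangle\langle Y_s|\,s^{\theta-2}ds\le c^2\sigma$. Taking the trace against $\sum_i\lambda_iE_i$ completes the proof. ∎

*Remark 1.* The sandwiched divergence cannot replace $D_\alpha$ in Theorem 4.1, whatever the constant. For the pair in Theorem 4.2,

$$
\widetilde Q_\alpha(\rho\|\sigma)=\langle\psi,\sigma^{-\theta}\psi\rangle^\alpha\ge(e^{-\theta\delta}L)^\alpha,
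$$

whereas $\check Q_\alpha(\rho\|\sigma)=O(L)$ by (4.3).

### 4.3. The Rényi divergence for $\alpha<1$

Below order one, known inequalities already rule out a bounded loss.

**Proposition 4.4.** *For each $0<\alpha<1$, the difference $D_\alpha-\check D_\alpha$ is unbounded on pairs of full-rank qubit states.*

*Proof.* Put $f=\|\sqrt\rho\sqrt\sigma\|_1^2$ and $\mu=\max\{\alpha,1-\alpha\}<1$. By monotonicity of the fidelity and Hölder's inequality, every measurement satisfies

$$
\sqrt f\le\sum_i\sqrt{p_iq_i}\le Q_\alpha(p\|q)^{1/(2\mu)} .
$$

On the other hand, $Q_\alpha(\rho\|\sigma)\le\operatorname{Tr}[\rho^\alpha\sigma^{1-\alpha}]$ by [4]. Hence

$$
D_\alpha-\check D_\alpha\ge\frac1{1-\alpha}\log\frac{f^\mu}{\operatorname{Tr}[\rho^\alpha\sigma^{1-\alpha}]} .
$$

For non-orthogonal pure states the last fraction equals $f^{\mu-1}$, which is unbounded as $f\to0$. The fraction is continuous at such pairs, so full-rank approximations give the claim. ∎

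## 5. The relative entropy

The bound in Theorem 4.1 diverges as $\alpha\to1$. We therefore return to the splitting itself. The observable is now $R_1=\int_0^\infty(\sigma+t)^{-1}\rho\,(\sigma+t)^{-1}dt$, the derivative of the logarithm at $\sigma$ in the direction $\rho$.

**Theorem 5.1.** *Let $\rho\ll\sigma$ be distinct finite-dimensional states and $D=D(\rho\|\sigma)$. Let $p,q$ be the distributions obtained by measuring in an eigenbasis of $R_1$. Then*

$$
D-\check D(\rho\|\sigma)\le D-D(p\|q)\le\log D-\log\frac{4\pi^2}{e^3}+5D^{-1/3}.
\tag{5.1}
$$

*Moreover, let $\Delta(r)$ be the supremum of $D-\check D$ over all finite-dimensional pairs with $D\le r$. Then*

$$
\Delta(r)=\log r-\log\frac{4\pi^2}{e^3}+o(1),\qquad r\to\infty .
$$

*Proof.* We begin with (5.1). For $0<\theta<1$, choose $F$ from Lemma 2.3(1) with $a^2=1/\theta$, and write $b_\theta=b(F)$. Then $b_\theta^{2\theta}=\theta^\theta(1-\theta)^{2(1-\theta)}K_\theta$. By (2.4),

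$$
b_\theta^2\to b_0^2:=\frac{e}{4\pi^2}\qquad(\theta\to0).
$$

Put $m(x)=x^{\theta/2}M(x)$ and $\Phi_\theta(X)=\int_0^X|m(x)|^2\,dx/x$. Lemma 2.2 gives $|m(x)|^2\ge1-2b_\theta x^{(\theta-1)/2}$. Therefore

$$
\Phi_\theta(X)\le X^\theta\Big(\frac1\theta-\int_X^\infty|m(x)|^2x^{-\theta}\frac{dx}{x}\Big)
\le\frac{X^\theta-1}{\theta}+4b_\theta X^{(\theta-1)/2}.
\tag{5.2}
$$

Let $\eta,\lambda>0$ and $\omega=R_1+\eta$. By (2.5),

$$
\Pi_s\rho^{1/2}=\Pi_s\,m(\lambda\omega/s)\,\rho^{1/2}+s^{(1-\theta)/2}\,\Pi_s\,N(\lambda\omega/s)\,(\lambda\omega)^{(\theta-1)/2}\rho^{1/2}.
$$

Take Hilbert–Schmidt norms and then norms in $L^2([1,\infty),ds/s)$. We bound the left side from below by (2.3) and the first term on the right by $\Pi_s\le1$. For the last term we use $s^{-\theta}\le1$ and Lemma 3.2. This gives

$$
\sqrt D\le\big(\operatorname{Tr}[\rho\,\Phi_\theta(\lambda\omega)]\big)^{1/2}+b_\theta\,\lambda^{(\theta-1)/2}\big(\operatorname{Tr}[\rho\,\omega^\theta]\big)^{1/2}.
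$$

Insert (5.2), let $\theta\to0$, and use $\omega\ge\eta$. We obtain

$$
\sqrt D\le\sqrt J+\frac{b_0}{\sqrt\lambda},\qquad
J:=\operatorname{Tr}[\rho\log\omega]+\log\lambda+\frac{4b_0}{\sqrt{\lambda\eta}}\ \ge0 .
$$

It follows that $J\ge D-2b_0\sqrt{D/\lambda}$. Also, Jensen's inequality in the eigenbasis of $R_1$ and (2.1) give

$$
\operatorname{Tr}[\rho\log\omega]\le D(p\|q)+\log\operatorname{Tr}[\sigma\omega]\le D(p\|q)+\eta .
$$

With $\lambda=b_0^2D$ and $\eta=D^{-1/3}$, these two bounds combine to

$$
D-2\le D(p\|q)+\log(b_0^2D)+5D^{-1/3},
$$

which is (5.1).

The right side of (5.1) increases for $D\ge5$, and $D-\check D\le5$ for $D\le5$. This proves the upper bound on $\Delta(r)$.

For the lower bound we use the pair (4.1) again. Put $\nu=\|\psi\|^2=(1-e^{-\theta L})/\theta$ and $\rho=|\psi\rangle\langle\psi|/\nu$, and leave $\sigma$ unnormalized for now. Given a POVM and an admissible $F$, apply Lemma 4.3 with $\lambda_i=p_i/(\nu q_i)$, so that $\sum_i\lambda_iq_i=1$. Define

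$$
\tau=\frac{c^2}{\nu}\,s^{1-\theta},\qquad s_0=\Big(\frac{a^2}{\nu}\Big)^{1/\theta},\qquad
\tau_0=\frac{c^2}{\nu}\,s_0^{1-\theta}=\Big(\frac{a^{2(1-\theta)}c^{2\theta}}{\nu}\Big)^{1/\theta}.
$$

Integrate (4.4) over $s\ge s_0$ against $d\tau/\tau=(1-\theta)\,ds/s$. The first and third bounds in (4.5) yield

$$
\sum_ip_i\log\Big(1+\frac{\lambda_i}{\tau_0}\Big)\le\frac{(1-\theta)\nu}{\theta}+(1-\theta)\nu\le\frac\nu\theta .
$$

Hence $\sum_i(p_i/\nu)\log\lambda_i\le1/\theta+\log\tau_0$. The POVM was arbitrary, so Lemma 2.3(2) gives

$$
\check D(\rho\|\sigma)\le\frac1\theta+\frac1\theta\log\frac{\theta\kappa_\theta^2}{\nu K_\theta}.
$$

On the other hand, $D(\rho\|\sigma)=-\operatorname{Tr}[\rho\log\sigma]$ is the mean of $\delta\lfloor x/\delta\rfloor$ under the density $e^{-\theta x}/\nu$ on $[0,L]$. This mean is at most $1/\theta$, and its limit as $d\to\infty$ is at least $1/\theta-\delta$.

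Normalizing $\sigma$ adds the same amount to $D$ and $\check D$. That amount is $\log\operatorname{Tr}\sigma\le z_\delta:=-\log(1-e^{-\delta})$. Since $\nu\to1/\theta$ as $d\to\infty$, we conclude that

$$
\Delta\Big(\frac1\theta+z_\delta\Big)\ge\frac1\theta\log\frac{K_\theta}{\theta^2\kappa_\theta^2}-\delta
=\log\frac1\theta-\log\frac{4\pi^2}{e^3}-\delta+O(\theta).
$$

The last step uses (2.4) and $\theta\kappa_\theta=1+O(\theta^2)$. Set $1/\theta=r-z_\delta$, let $r\to\infty$, and then let $\delta\to0$. ∎

## 6. Conclusions

The Riemann–Stieltjes distributions of two states are built from tests that need not be compatible. For $\alpha>1$, we have shown that this incompatibility costs at most the factor $C_\alpha<2$ in the quasi Rényi divergence, and that the constant is optimal. At $\alpha=1$ the worst-case cost is logarithmic in the relative entropy, and the same number $4\pi^2/e^3$ appears in the constant term. In both cases the upper bound is achieved by measuring a layer cake observable.

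Our examples need growing dimension, so the best constant in a fixed dimension remains open. The argument also relies on the scale invariance of power functions. It would be interesting to find the optimal comparison for other convex functions $f$.

## Appendix A. Proof of Lemma 2.3

Consider the even probability densities

$$
\beta_\theta(t)=\frac{\sin\pi\theta}{2\theta(\cosh\pi t+\cos\pi\theta)},
$$

familiar from Hirschman's form of the three-lines theorem (see [19]). The harmonic measure of $S$ at $x+it$ is $(1-x)\beta_{1-x}(t'-t)\,dt'$ on the line $\operatorname{Re}w=0$ and $x\beta_x(t'-t)\,dt'$ on the line $\operatorname{Re}w=1$.

We first compute the entropies of these densities. Substitute $e^{\pi t}=\sin\phi/\sin(\pi\theta-\phi)$ with $0<\phi<\pi\theta$. Then

$$
\theta\beta_\theta(t)=\frac{\sin\phi\,\sin(\pi\theta-\phi)}{\sin\pi\theta},\qquad\theta\beta_\theta(t)\,dt=\frac{d\phi}{\pi}.
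$$

Writing $\kappa=\kappa_\theta$ and $\ell=e^{2\Lambda(\pi\theta)/\pi}$, we obtain

$$
e^{\theta\int\beta_\theta\log\beta_\theta}=\Big(\frac{\kappa}{4\pi\theta}\Big)^\theta\ell^{-1},\qquad
e^{(1-\theta)\int\beta_{1-\theta}\log\beta_{1-\theta}}=\Big(\frac{\kappa}{4\pi(1-\theta)}\Big)^{1-\theta}\ell .
\tag{A.1}
$$

Next we construct functions with prescribed boundary modulus. Let $\varphi_0,\varphi_1$ be real-analytic functions on $\mathbb R$ of at most linear growth. Let $U$ be their Poisson integral on $S$, so that $U(j+it)=\varphi_j(t)$ for $j=0,1$.

By Schwarz reflection, $U$ extends harmonically to a neighbourhood of $S$. Hence there is a holomorphic function $G$ near $S$ with $|G|=e^U$ and $G(\theta)>0$. If both $\varphi_j(t)\le C-k|t|$ for some $k\ge0$, then Jensen's inequality and the evenness of $\beta_x$ give $|G(x+it)|\le e^{C-k|t|}$.

Put

$$
B(w)=\frac{\sin\frac\pi2(w-\theta)}{\sin\frac\pi2(w+\theta)},\qquad F=\frac GB .
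$$

The function $B$ is holomorphic near $S$ and has modulus one on the boundary. Its only zero in $S$ is $\theta$, where $B'(\theta)=\kappa/2$. Also, $1/B$ is bounded for $|\operatorname{Im}w|\ge1$. Thus $|F(j+it)|=e^{\varphi_j(t)}$, and the only pole of $F$ in $S$ is simple, with residue

$$
\operatorname{Res}_\theta F=\frac2\kappa\exp\Big((1-\theta)\int\beta_{1-\theta}\,\varphi_0+\theta\int\beta_\theta\,\varphi_1\Big).
$$

*Part 1.* Take $e^{2\varphi_0}=\pi a^2\beta_{1-\theta}$ and $e^{\varphi_1}=2\pi b\,\beta_\theta$. Then $a(F)=a$ and $b(F)=b$, and the decay estimate holds with $k=\pi/2$. By (A.1),

$$
(\operatorname{Res}_\theta F)^2=\frac{a^{2(1-\theta)}b^{2\theta}}{\theta^{2\theta}(1-\theta)^{1-\theta}\kappa^{1-\theta}\ell}
=\frac{a^{2(1-\theta)}b^{2\theta}}{\theta^{2\theta-1}(1-\theta)^{2(1-\theta)}K_\theta}.
$$

Choose $b$ so that the residue is $1$.

*Part 2.* Take the same $\varphi_0$ and $e^{\varphi_1}=c/2$. Then $G$ is bounded, and (A.1) gives

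$$
(\operatorname{Res}_\theta F)^2=\frac{a^{2(1-\theta)}c^{2\theta}\,\ell}{(1-\theta)^{1-\theta}\kappa^{1+\theta}}
=\frac{a^{2(1-\theta)}c^{2\theta}}{\theta\kappa^2/K_\theta}.
$$

Choose $c$ so that the residue is $1$, and multiply $F$ by $e^{\eta(w-\theta)^2}$ with $\eta>0$. The product is admissible, and $a(F)$ and $c(F)$ grow by a factor of at most $e^\eta$. Taking $\eta$ small proves the claim. ∎

## Appendix B. Proof of Lemma 2.1

The value $C_2=\pi/2$ follows from $\Lambda(\pi/2)=0$. The expansion (2.4) follows from

$$
\log\kappa_\theta=-\log\theta+O(\theta^2),\qquad\Lambda(x)=x(1-\log2x)+O(x^3).
$$

In particular, $C_\alpha\to1$ as $\alpha\to1$.

Put $r=1/\alpha$. Inserting $\log\frac{\pi r}{\sin\pi r}=\sum_{k\ge1}\zeta(2k)r^{2k}/k$ into (1.1) gives

$$
\log C_\alpha=\log\frac{4\pi^2}{e^3}-\sum_{j\ge1}\frac{r^j}{j+1}+\sum_{k\ge1}\frac{\zeta(2k)}{k}\,\frac{2k-1}{2k+1}\,r^{2k}.
$$

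This gives the limit as $\alpha\to\infty$.

For monotonicity, differentiate in $r$, group the terms $j=2k-1$ and $j=2k$, and use $r^{2k-2}\ge r^{2k-1}$. We find

$$
\frac{d}{dr}\log C_{1/r}\le\sum_{k\ge1}\frac{r^{2k-1}}{2k+1}\Big[2(2k-1)\big(\zeta(2k)-1\big)-2+\frac1{2k}\Big].
$$

Since $2k-1\le4^{k-1}$, we have $(2k-1)(\zeta(2k)-1)\le\zeta(2)-1<3/4$. Every bracket is therefore negative, and $C_\alpha$ is strictly increasing in $\alpha$. ∎
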